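# Freezing of the Scattering Energy of Multifractal Cascades

Claude

*Autonomous unpublished manuscript*

**Abstract.** We sum the squared scattering coefficients of all orders, over paths whose scales stay below a given bound. The wavelet is $\mathbf C^1$, compactly supported, and satisfies the Littlewood-Paley condition. For a non-degenerate log-infinitely divisible random measure, whose weights have a moment of order above two, we compute the growth exponent of the normalized sum when the bound is the integral scale. It equals the intermittency factor up to an explicit threshold, and is strictly smaller beyond it. In the log-normal case it is $\lambda^2$ for $\lambda^2\le 1/2$ and $1-(\sqrt2-\lambda)^2$ for $1/2<\lambda^2<2$. We also find the order of the sum for multifractal random walks and for strictly stable Lévy processes of index $1<\alpha<2$.

## 1 Introduction

Scattering coefficients [9] are first moments of iterated wavelet moduli. Bruna, Mallat, Bacry and Muzy [5, 6] proposed them as a replacement for polynomial moments in multifractal analysis. For a cascade, the ratio $\mathbf E(|X\star\psi_j|^2)/\mathbf E(|X\star\psi_j|)^2$ grows exponentially at fine scales, with the intermittency factor $2\zeta(1)-\zeta(2)$ as exponent. Second order coefficients are too small to account for this growth. Theorem 4.5 of [5] therefore corrects them by ratios of moments, and its authors suggest that higher orders should remove the need for a correction.

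This raises a question. *Do the scattering coefficients of all orders, taken below the integral scale, carry the intermittency factor?* The energy conservation conjectured in [9, 5, 6] would not decide it, because that identity includes arbitrarily large scales.

We show that the answer changes at a phase transition. For a multifractal random measure satisfying the assumptions of Section 4.1, these coefficients carry a positive fraction of the wavelet energy below an explicit threshold. Above it they carry an exponentially small fraction, even when the variance is finite, and we compute the exponent. When the variance is finite, we also find how far beyond the integral scale one must go to recover the intermittency factor.

The exponent we obtain is familiar from *empirical* moments of a single realization, where the transition is called freezing [7] or the linearization effect [10, 1]. Its appearance here is less expected, since scattering coefficients are exact expectations and involve no sampling error. The asymptotics of [5, 6] concern orders one and two, and give only an upper bound on the sum over all orders. The results of [9, 11, 8] control the energy of deep layers, but do not bound expected coefficients from below. The main work of this paper is to prove such lower bounds. We neither use nor prove the conservation conjecture, and we do not determine subexponential factors in the frozen phase.

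Section 2 bounds the scattering energy of a stationary process by two statistics of one realization. Section 3 applies these bounds to stable Lévy processes. Section 4 treats multifractal cascades. Technical proofs are in the appendices.

**Notations:** $A\simeq B$ means that $A/B$ lies between two positive constants. The constants $c,C>0$ may depend on the wavelet and on the parameters of the model, but never on scales. A *signal* $f$ is either a real function in $\mathbf L^2(\mathbb R)$ with its usual norm, or a real measurable stationary process with $\|f\|^2=\mathbf E(f(0)^2)<\infty$. Processes that are compared are jointly stationary.

## 2 Scattering Energy

Section 2.1 defines the scattering energy and locates the paths that carry it. Section 2.2 compares it with the maximum and the root mean square of a realization.

### 2.1 Wavelet Scattering Transform

Let $\psi$ be a real or complex $\mathbf C^1$ function supported in $[-1/2,1/2]$, with $\int\psi=0$ and
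$$\sum_{j\in\mathbb Z}\big(|\hat\psi(2^j\omega)|^2+|\hat\psi(-2^j\omega)|^2\big)=2\qquad(\omega\neq0).\tag{1}$$
This is the setting of [6], without any analyticity condition. Write $\psi_j(t)=2^{-j}\psi(2^{-j}t)$.

A path $p=(j_1,\dots,j_m)$ has order $|p|=m$ and width $w(p)=\sum_i2^{j_i}$. We set
$$U[p]f=|\cdots|f\star\psi_{j_1}|\cdots\star\psi_{j_m}|,\qquad U[\emptyset]f=f,\qquad SX(p)=\mathbf E(U[p]X).$$
Let $\mathcal P_L$ be the set of paths, including $\emptyset$, whose entries are all at most $L$. Let $\Lambda_L$ be the set of paths whose last entry is the only one above $L$. The scattering energy of a stationary process $Y\ge0$, and its normalized version, are
$$\mathcal E_L(Y)=\sum_{p\in\mathcal P_L}SY(p)^2,\qquad \widetilde{\mathcal E}X(j,L)=\frac{\mathcal E_L(|X\star\psi_j|)}{SX(j)^2}=\sum_{p\in\mathcal P_L}\frac{SX(j,p)^2}{SX(j)^2}.\tag{2}$$

Let $\varphi_L=\sum_{k>L}\mathrm{Re}\,(\psi_k\star\overline{\psi_k}(-\cdot))$, so that $|\varphi_L|\le C2^{-L}$. By (1), this kernel is also the Dirac mass minus the sum over $k\le L$. It is thus supported in $[-2^L,2^L]$, with $0\le\hat\varphi_L\le\hat\varphi_L(0)=1$, and
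$$\langle f,g\rangle=\langle f\star\varphi_L,g\rangle+\sum_{k\le L}\mathrm{Re}\,\langle f\star\psi_k,g\star\psi_k\rangle.\tag{3}$$
The low-pass energy $\Phi_L(f)=\langle f\star\varphi_L,f\rangle$ is non-increasing in $L$.

An *antichain* is a set of paths none of which extends another. Induction on the order gives, as in [9], for every antichain $\Gamma$ and every $s\ge0$,
$$\sum_{p\in\Gamma}\|U[p]f-U[p]g\|^2\le\|f-g\|^2,\tag{4}$$
$$\sum_{p\in\mathcal P_L,\,|p|<s}\Phi_L(U[p]f)+\sum_{p\in\mathcal P_L,\,|p|=s}\|U[p]f\|^2=\|f\|^2.\tag{5}$$
In particular $\mathcal E_L(Y)\le\|Y\|^2$. The value $U[p]f(t)$ depends only on $f$ within distance $w(p)/2$ of $t$, and
$$\|U[p]f-U[p]g\|_\infty\le\|\psi\|_1^{|p|}\,\|f-g\|_\infty.\tag{6}$$

By (5), $Q_f(p)=\Phi_L(U[p]f)/\|f\|^2$ is a measure of mass at most $1$ on $\mathcal P_L$. The extensions of a path $p$ have total mass at most $\|U[p]f\|^2/\|f\|^2$.

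Let $\tau_k(p)$ be the number of indices $i$ with $\max(j_1,\dots,j_i)=k$. Let $\theta_L=2^{-L}\mathbf 1_{[-2^{L-1},2^{L-1}]}$ and $\mathcal B_L(f)=\|f\star\theta_L\|^2$. The next lemma is proved in Appendix A. Parts (i) and (iii) are scale-uniform versions of an argument of Getter [8, Lemma 2.1 and Corollary 1.5].

**Lemma 2.1** *Let $f\ge0$ be a signal.*

*(i) $\mathcal B_{L+1}(f)\le\mathcal B_L(f)\le2\mathcal B_{L+1}(f)$ and $\Phi_L(f)\simeq\mathcal B_L(f)$.*

*(ii) $\sum_{p\in\Lambda_L}\|U[p]f-U[p]f(\cdot+t)\|^2\le C4^{-L}t^2\|f\|^2$. If $f\in\mathbf L^2(\mathbb R)$, then also $\sum_{p\in\Lambda_L}\|U[p]f\|_\infty^2\le C2^{-L}\|f\|^2$.*

*(iii) Let $g_a\ge0$ be signals with $\sum_a\|g_a\|^2\le1$ and $\sum_a\|g_a-g_a(\cdot+t)\|^2\le D^24^{-L}t^2$ for all $t$, where $D\ge1$. Then*
$$\sum_a\sum_{p\in\mathcal P_L,\,|p|=s}\|U[p]g_a\|^2\le CD^2(1+s)^{-2}.$$

*(iv) In $\mathbf L^{3/2}(Q_f)$, each $\tau_k$ has norm at most $C$, and $w$ has norm at most $C2^L$.*

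### 2.2 Bounds from One Realization

The following theorem assumes no mixing and no finite variance.

**Theorem 2.2** *Let $Y\ge0$ be stationary, and suppose that $R_L=\mathbf E\big[(2^{-L}\int_0^{2^L}Y^2)^{1/2}\big]$ is finite. Then*
$$\mathcal E_L(Y)^{1/2}\le C\,R_L.\tag{7}$$
*For every $\mathbf C^1$ function $g\ge0$ supported in $[-2^L,2^L]$,*
$$\mathbf E\Big(\sup_{|x|\le2^L}\int Y(t)\,g(t-x)\,dt\Big)\le C\,2^{L/2}\,\|g\|\;\mathcal E_L(Y)^{1/2}.\tag{8}$$
*The constant $C$ depends only on $\psi$.*

*Proof:* Let $I$ be an interval of length $\ell\ge2^L$, and $2I$ the concentric interval of length $2\ell$. Put $f=Y\mathbf 1_{2I}$ and $\mathcal N(I)^2=\ell^{-1}\int_{2I}Y^2$. If $p\in\mathcal P_L$ and $w(p)\le\ell$, then $\int_IU[p]Y=\int_IU[p]f\le\int_{2I}U[p]f\star\theta_L$. The Cauchy-Schwarz inequality and Lemma 2.1(i) give
$$\Big(\ell^{-1}\int_IU[p]Y\Big)^2\le C\,Q_f(p)\,\mathcal N(I)^2.\tag{9}$$

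Take $\ell=2^{L+k}$ with $k\ge0$. Let $\mathcal C_k$ consist of the paths of $\mathcal P_L$ with $\ell/2<w(p)\le\ell$, or with $w(p)\le2^L$ if $k=0$. Lemma 2.1(iv) gives $Q_f(\mathcal C_k)\le C2^{-3k/2}$. Cutting $2I$ into intervals of length $2^L$ gives $\mathbf E\,\mathcal N(I)\le2^{1+k/2}R_L$. By (9) and Minkowski's inequality,
$$\Big(\sum_{p\in\mathcal C_k}SY(p)^2\Big)^{1/2}\le C2^{-k/4}R_L.$$
Summing over $k$ proves (7).

For (8), write $g_x=g(\cdot-x)$. Iterating (3), with $\mathrm{Re}\langle u,v\rangle\le\langle|u|,|v|\rangle$, yields
$$\langle Y,g_x\rangle\le\sum_{p\in\mathcal P_L,\,|p|<s}\langle U[p]Y\star\varphi_L,U[p]g_x\rangle+\sum_{p\in\mathcal P_L,\,|p|=s}\langle U[p]Y,U[p]g_x\rangle.$$
The brackets are integrals over $\mathbb R$. They only involve $Y$ on $I_s=[-(s+2)2^L,(s+2)2^L]$.

By (4) and Lemma 2.1(iii), the last sum is at most $C_g\,s^{-1}\|Y\mathbf 1_{I_s}\|_2$, uniformly in $x$. Identically distributed integrable variables $\xi_k\ge0$ satisfy, for every $K$,
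$$\mathbf E\Big(\sum_{k\le s}\xi_k^2\Big)^{1/2}\le K\sqrt s+s\,\mathbf E(\xi_1\mathbf 1_{\xi_1>K}).$$
Hence $\mathbf E\|Y\mathbf 1_{I_s}\|_2=o(s)$, and the last sum disappears in mean as $s\to\infty$.

For all $|x|\le2^L$, the term $p$ of the first sum is at most
$$C2^{-L}\iint_{|u-t|\le2^{L+1}}U[p]Y(u)\,U[p]g(t)\,du\,dt.$$
This bound does not depend on $x$, and its expectation is $C\,SY(p)\|U[p]g\|_1$. Finally,
$$\|U[p]g\|_1^2=\|U[p]g\star\theta_L\|_1^2\le(3\cdot2^L+w(p))\,\mathcal B_L(U[p]g).$$
By Lemma 2.1(i) and (iv), these terms sum to at most $C2^L\|g\|^2$. The Cauchy-Schwarz inequality proves (8). □

For $L\ge1$, choose a fixed $g\ge\mathbf 1_{[0,1]}$ supported in $[-2,2]$. Then (8) becomes
$$\mathcal E_L(Y)^{1/2}\ge c\,2^{-L/2}\,\mathbf E\Big(\max_{0\le k<2^L}A_k\Big),\qquad A_k=\int_k^{k+1}Y.\tag{10}$$

## 3 Stable Lévy Processes

Numerical evidence in [5] indicates that the second order energy of a stable process is finite, although its variance is not. The following result gives the rate at which the higher orders diverge.

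**Proposition 3.1** *If $X$ is a strictly $\alpha$-stable Lévy process with $1<\alpha<2$, then for $L>j$*
$$\widetilde{\mathcal E}X(j,L)\simeq2^{(L-j)(2/\alpha-1)}.$$

*Proof:* By self-similarity we may take $j=0$. Let $Y=|X\star\psi|$ and $K=2^L$.

The variable $\xi=\sup_{[0,1]}Y$ is at most $C\sup_{-1/2\le u\le3/2}|X(u)-X(0)|$, so $\mathbf P(\xi>x)\le Cx^{-\alpha}$. With $x=K^{1/\alpha}$,
$$K^{1/2}R_L\le\big(K\,\mathbf E(\xi^2\mathbf 1_{\xi\le x})\big)^{1/2}+K\,\mathbf E(\xi\mathbf 1_{\xi>x})\le CK^{1/\alpha}.$$

Conversely, $A_0\ge|\int_0^1X\star\psi|$. This integral is a stochastic integral of a non-zero kernel against $dX$, so its real or imaginary part is a non-degenerate stable variable. Thus $\mathbf P(A_0>x)\ge cx^{-\alpha}$ for $x\ge1$. The $A_{2k}$ are independent, so $\mathbf E(\max_{k<K}A_k)\ge cK^{1/\alpha}$. We conclude with (7) and (10). □

## 4 Scattering Energy of Multifractal Cascades

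Section 4.1 recalls the models. Section 4.2 locates the transition, and Section 4.3 computes the exponent on both sides of it.

### 4.1 Log-infinitely Divisible Cascades

We use the construction of Bacry and Muzy [2], with integral scale $T=2^J$. Let $P$ be a non-deterministic, independently scattered, infinitely divisible noise on $\mathbb R\times(0,T]$. Its control measure is $|\cdot|=du\,(s^{-2}ds+T^{-1}\delta_T(ds))$, and $\mathbf E(e^{qP(A)})=e^{F(q)|A|}$. We assume throughout that
$$F(1)=0,\qquad F'(1)<1,\qquad F(q)<\infty\ \text{ for some }q>2.$$
The function $F$ is strictly convex and $F(0)=0$. We write $\zeta(q)=q-F(q)$, so the intermittency factor is $2\zeta(1)-\zeta(2)=F(2)$.

Define
$$V_{r,r'}(t)=\exp P\{(u,s):|u-t|\le s/2,\ r\le s<r'\},\qquad dM_r=\lim_{l\to0}V_{l,r}\,dt.$$
Then $dM_{r'}=V_{r,r'}\,dM_r$, with independent factors. The Multifractal Random Measure is $M=M_{2T}$. The Multifractal Random Walk is $B(M(t))$, where $B$ is an independent Brownian motion.

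We use three known facts.

* **Scaling** [2]. On an interval of length $r\le T$, $M$ has the law of $e^{\Omega}M^{(r)}$. Here $M^{(r)}$ is the measure with integral scale $r$, and $\Omega$ is independent of it, with $\mathbf E(e^{q\Omega})=(T/r)^{F(q)}$.
* **Moments** [4, Theorem 1.2]. For $q>1$, $\mathbf E(M([0,1])^q)<\infty$ if and only if $\zeta(q)>1$.
* **Degeneracy** [4, Theorem 1.1]. If the assumption $F'(1)<1$ fails, the limit measure is zero.

By dilation we always reduce to $j=0$ and $T=2^n$, where $n=J-j\ge1$. Suppose that $q=1$, or that $q>1$ and $\zeta(q)>1$. Then
$$\mathbf E(|dM\star\psi|^q)=c_qT^{F(q)},\qquad \mathbf E(M_r([0,1])^q)\le C_q\,r^{F(q)}\quad(1\le r\le2T).\tag{11}$$
The equality follows from scaling. The inequality follows from scaling and Jensen's inequality, since for $r\le T$ the measure $M_r$ is a conditional expectation of $M^{(r)}$.

Moreover $c_q>0$. Otherwise scaling gives $dM\star\psi_k=0$ for all $k\le0$, so $dM=dM\star\varphi_0$. Then $\mathbf E(M([0,t])^q)=O(t^q)$ for $q$ slightly above $1$, which contradicts scaling because $F(q)>0$.

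### 4.2 Energy below the Integral Scale

Define
$$\chi_c=2F'(2)-F(2)-1,\qquad h_\chi(q)=\frac{1+\chi+F(q)}q\quad(\chi\ge0).$$
Let $q_\chi$ be the minimizer of $h_\chi$ on $[1,2]$. The function $qF'(q)-F(q)$ is increasing, and it is below $1$ at $q=1$. Hence $h_\chi$ decreases strictly on $[1,q_\chi]$, and:

* if $\chi\ge\chi_c$, then $q_\chi=2$;
* if $\chi<\chi_c$, then $1<q_\chi<2$;
* if $\chi\le\chi_c$, then $h_\chi(q_\chi)=F'(q_\chi)$.

Also $h_0(q_0)<h_0(1)=1$, which means that $\zeta(q_0)>1$. In particular, $\chi_c\le0$ implies $\zeta(2)>1$.

**Theorem 4.1** *Let*
$$\pi_j=\frac{\sum_{p\in\mathcal P_J}SX(j,p)^2}{\mathbf E(|X\star\psi_j|^2)}\le1.$$

*(i) If $X=dM$ and $\chi_c<0$, then $\liminf_{j\to-\infty}\pi_j>0$.*

*(ii) If $X=dM$, $\chi_c\ge0$ and $\zeta(2)>1$, then $\lim_{j\to-\infty}\pi_j=0$.*

*(iii) If $X=dB(M)$, then $\liminf_{j\to-\infty}\pi_j>0$.*

Parts (i) and (iii) are proved in Appendix C. The bound (8) does not suffice for them, because no single peak carries a substantial part of the energy. The proof instead follows the peaks from scale to scale. Over $m$ octaves, the cascade raises the relevant amplitudes by at most $2^{(1/2-c)m}$ relative to the root mean square. Scattering spreads an isolated peak and lowers it by $2^{-m/2}$. The outputs therefore become nearly bounded, and their first moments control their second moments.

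*Proof of (ii):* Let $W=V_{1,2T}/\|V_{1,2T}\|$ and $Y=|dM\star\psi|/\|V_{1,2T}\|$. By (11), $\|Y\|\simeq1$.

The process $W^2$ is a truncated cascade density with exponent $F(2q)-qF(2)$. The derivative of this exponent at $1$ is $1+\chi_c\ge1$. After a dilation by $T$, degeneracy shows that $T^{-1}\int_0^TW^2\to0$ in probability.

With $I=[t-\frac12,t+\frac12]$ we have $Y(t)^2\le CM_1(I)\int_IW^2dM_1$. Since $\mathbf E(M_1(I)^2)\le C$,
$$\mathbf E\Big(T^{-1}\int_0^TY^2\,\Big|\,W\Big)\le CT^{-1}\int_{-1}^{T+1}W^2.$$
The right side tends to $0$ in probability and has bounded mean, so its square root tends to $0$ in mean. Jensen's inequality gives $R_n\to0$, and (7) concludes. □

### 4.3 From Intermittency to Freezing

We now allow scales up to $\chi(J-j)$ octaves above the integral scale, as in the mixed asymptotics of [1].

**Theorem 4.2** *Let $X=dM$ and $\chi\ge0$. If $\chi>0$, suppose that $\zeta(2)>1$. With $L=J+\lfloor\chi(J-j)\rfloor$,*
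$$\lim_{j\to-\infty}\frac{\log_2\widetilde{\mathcal E}X(j,L)}{J-j}=\Theta(\chi):=\min_{1\le q\le2}\frac{2(1+\chi+F(q))}q-1-\chi.\tag{12}$$
*Thus $\Theta(\chi)=2\zeta(1)-\zeta(2)$ if $\chi\ge\chi_c$, and $\Theta(\chi)<2\zeta(1)-\zeta(2)$ if $\chi<\chi_c$.*

*Proof:* Let $Y=|dM\star\psi|$. By (11), $\mathbf E(Y)$ does not depend on $n$. The hypotheses give $\zeta(q)>1$ for $1<q\le q_\chi$.

*Upper bound.* Let $I_k=[k-\frac12,k+\frac32]$ and $q=q_\chi\le2$. Then
$$\Big(\int_0^{2^L}Y^2\Big)^{1/2}\le C\Big(\sum_{0\le k<2^L}M(I_k)^q\Big)^{1/q}.$$
Hence $R_L\le C2^{-L/2}(2^LT^{F(q)})^{1/q}$, and (7) gives the upper bound in (12).

*Lower bound for $\chi\le\chi_c$.* By (10), it suffices to prove
$$\liminf_{n\to\infty}n^{-1}\log_2\mathbf E\Big(\max_{0\le k<2^L}A_k\Big)\ge F'(q_\chi).\tag{13}$$
We use the classical moment method for cascades. Fix $1<q<q_\chi$, and set $s=q_\chi/q\in(1,2)$ and $Z_q=\sum_{k<2^L}A_k^q$. By scaling, $\mathbf E(Z_q)\simeq2^L2^{nF(q)}$.

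For $0\le i\le n$, let $\mathcal F_i$ be generated by the noise at heights at least $2^i$. Let $\mathcal F_{-1}$ be generated by all the noise, and let $\mathcal F_{n+1}$ be trivial. With $r=2^i$,
$$A_k^q\le CM(I_k)^q\le C\,M_r(I_k)^{q-1}\int_{I_k}V_{r,2T}^q\,dM_r.$$
Conditioning on $\mathcal F_i$ turns the right side into an integral of $V_{r,2T}^q$ against a deterministic measure of mass at most $Cr^{F(q)}$. By Minkowski's inequality,
$$\big\|\mathbf E(A_k^q\mid\mathcal F_i)\big\|_{\mathbf L^s}\le C\,2^{iF(q)}\,2^{(n-i)F(qs)/s}.$$
For $i=-1$ the same bound follows directly from (11).

Let $\Delta_i=\mathbf E(Z_q\mid\mathcal F_i)-\mathbf E(Z_q\mid\mathcal F_{i+1})$. Group the indices $k$ into consecutive blocks of size $2^{i+3}$. Given $\mathcal F_{i+1}$, the contributions of the even blocks to $\Delta_i$ are centered and independent, because they involve disjoint parts of the remaining noise. The same holds for the odd blocks.

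For independent centered variables and $1\le s\le2$, one has $\mathbf E|\sum\xi_k|^s\le2\sum\mathbf E|\xi_k|^s$ [3]. Therefore
$$\frac{\|\Delta_i\|_{\mathbf L^s}}{\mathbf E(Z_q)}\le C\,2^{-(L-i)(1-1/s)}\,2^{(n-i)(F(qs)/s-F(q))}\le C\,2^{-(n-i)q(h_\chi(q)-h_\chi(q_\chi))}.$$
The last step uses $L-i\ge(1+\chi)(n-i)-C$. Summing over $i$ gives $\|Z_q\|_{\mathbf L^s}\le C\,\mathbf E(Z_q)$. By Hölder's inequality, $\mathbf P(Z_q\ge\mathbf E(Z_q)/2)\ge c$.

Let $1<q'<q$. By Markov's inequality, $Z_{q'}\le(2/c)\mathbf E(Z_{q'})$ outside an event of probability at most $c/2$. With probability at least $c/2$ we thus have
$$\max_kA_k^{q-q'}\ge Z_q/Z_{q'}\ge c'\,2^{n(F(q)-F(q'))}.$$
Letting $q'$ and $q$ increase to $q_\chi$ proves (13).

*Lower bound for $\chi>\chi_c$.* Here $\Theta(\chi)=F(2)$, and $\mathcal E_L$ is non-decreasing in $L$. If $\chi_c\ge0$, we use the previous case at $\chi_c$. If $\chi_c<0$, we use Theorem 4.1(i) and (11). □

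For log-normal measures, $F(q)=\lambda^2q(q-1)/2$ and $\chi_c=2\lambda^2-1$. Formula (12) reads
$$\Theta(\chi)=\lambda^2-\big(\sqrt2\,\lambda-\sqrt{1+\chi}\big)_+^2.$$
It holds at $\chi=0$ for $0<\lambda^2<2$, and at every $\chi\ge0$ for $0<\lambda^2<1$.

The value $\lambda^2\approx0.2$ quoted for turbulence in [5] lies below the threshold $1/2$. At this value, scattering coefficients alone give the right exponent. For $1/2<\lambda^2<1$ the variance is finite, but recovering its exponent requires scales about $(2\lambda^2-1)(J-j)$ octaves above the integral scale. The correction terms in [5, Theorem 4.5] involve second moments. In this range, adding orders below the integral scale cannot make up the missing energy.

## A Proof of Lemma 2.1

(i) The function $f\star\theta_{L+1}$ is the average of two translates of $f\star\theta_L$, and their inner product is non-negative. This gives the first claim.

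The autocorrelation of $f$ is non-negative and $|\varphi_L|\le C\,\theta_{L+1}\star\theta_{L+1}$, so $\Phi_L\le C\mathcal B_{L+1}$. Conversely, choose a Fejér kernel $\phi\ge c\,\theta_0$ whose Fourier transform is supported where $\hat\varphi_0\ge1/2$. With $\phi_L=2^{-L}\phi(2^{-L}\cdot)$, we get $c^2\mathcal B_L(f)\le\|f\star\phi_L\|^2\le2\Phi_L(f)$.

(ii) Let $g\ge0$ and $k>L$. Since $|(\psi_k)'|\le C2^{-k}\theta_k$,
$$\|g\star\psi_k-g\star\psi_k(\cdot+t)\|^2\le C4^{-k}t^2\,\mathcal B_k(g)\le C4^{-k}t^2\,\Phi_L(g).$$
If $g\in\mathbf L^2(\mathbb R)$, then also
$$|g\star\psi_k(x)|\le C2^{-k}\int_{|t-x|\le2^k}g\star\theta_L\le C2^{-k/2}\,\Phi_L(g)^{1/2}.$$
Sum the first bound and the square of the second over $k>L$ and over $g=U[p]f$ with $p\in\mathcal P_L$. Then use (5).

(iii) Let $e_s\le1$ be the sum to be bounded, and let $g$ range over its signals $U[p]g_a$. By (3), $e_s-e_{s+1}=\sum_g\Phi_L(g)$. By (4), these signals satisfy the same translation bound as the $g_a$. For $l\ge0$, part (i) gives
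$$e_s\le2\sum_g\mathcal B_{L-l}(g)+2\sum_g\|g-g\star\theta_{L-l}\|^2\le C2^l(e_s-e_{s+1})+D^24^{-l}.$$
If $e_s>0$, choose the least $l$ with $D^24^{-l}\le e_s/2$. This yields $e_s-e_{s+1}\ge c\,e_s^{3/2}/D$. Hence $e_{s+1}^{-1/2}\ge e_s^{-1/2}+c/(2D)$, which proves the claim.

(iv) If $\tau_k(p)>s$, then $p$ extends a path $(p',k,p'')$ with $p'\in\mathcal P_{k-1}$, $p''\in\mathcal P_k$ and $|p''|=s$. By (ii), part (iii) applies at level $k$ to the family $U[p',k]f/\|f\|$, with $D\le C$. Thus $Q_f(\tau_k>s)\le C(1+s)^{-2}$, which bounds the norm of $\tau_k$. The bound on $w$ follows from $w\le\sum_{k\le L}2^k\tau_k$. □

## B Estimates on the Cascade

We assume the hypotheses of Theorem 4.1(i) or (iii). In case (i), let $\beta=1$ and $X_1=dM_1$. In case (iii), let $\beta=1/2$ and $X_1=dB(M_1)$. For $r<r'$ in $[1,T]\cup\{2T\}$, set
$$X_r=V_{1,r}^\beta X_1,\qquad Y_r=\frac{|X_r\star\psi|}{\|V_{1,r}^\beta\|},\qquad W=W_{r,r'}=\frac{V_{r,r'}^\beta}{\|V_{r,r'}^\beta\|}.$$
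Then $X_{2T}$ has the law of $X$, and we write $Y=Y_{2T}$. The process $W$ is independent of $X_r$, and $\|W\|=1$. The restrictions of $Y_r$ to two sets at distance greater than $r+1$ are independent.

**Lemma B.1** *There are $\gamma,\kappa\in(0,1)$ and $q>2$ such that, uniformly in $n,r,r'$:*

*(a) $\|Y_r\|\le C$, $\|Y\|\simeq1$, and $\|Y-Y(\cdot+t)\|\le C|t|$.*

*(b) $\|W-W(\cdot+t)\|^2\le C|t|/r$ and $\mathbf E|Y_{r'}(t)-W(0)Y_r(t)|^2\le C(1+|t|)/r$.*

*(c) If $r'=2T$ and $0<|t|\le T$, then $\mathbf E(W(0)W(t))\le(r/|t|)^\gamma$.*

*(d) $\mathbf E(W^q)\le C(r'/r)^{\kappa(q-2)/2}$ and $\mathbf E(Y_r^q)\le Cr^{\kappa(q-2)/2}$.*

*Proof:* Let $\varrho(t)$ be the control measure of the intersection of the cones defining $V_{r,r'}(0)$ and $V_{r,r'}(t)$. Direct integration gives $|\varrho(0)-\ln(r'/r)|\le1$ and $\varrho(0)-\varrho(t)\le|t|/r$. If $r'=2T$ and $r\le|t|\le T$, it gives $\varrho(0)-\varrho(t)=1+\ln(|t|/r)$. Moreover
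$$\mathbf E(W(0)W(t))=e^{-\gamma_0(\varrho(0)-\varrho(t))},\qquad\gamma_0=F(2\beta)-2F(\beta)>0.$$
This proves (c) with $\gamma=\min(\gamma_0,1/2)$, and the first bound in (b).

For bounded $f$ supported in a unit interval, $\mathbf E|\int f\,X_r|^q\le C\|f\|_\infty^q\,\mathbf E(M_r([0,1])^{\beta q})$. When $\beta=1/2$, this holds because $X_r$ is Gaussian given $M_r$. Applying it to $\psi$ and $\psi'$ with $q=2$, and using (11), gives the upper bounds in (a). The lower bound follows from (11) when $\beta=1$, and from $\|Y\|=\|\psi\|_2$ when $\beta=1/2$.

Next,
$$|Y_{r'}(t)-W(0)Y_r(t)|\le\|V_{1,r}^\beta\|^{-1}\Big|\int\psi(t-u)\,(W(u)-W(0))\,X_r(du)\Big|.$$
Condition on $X_r$ if $\beta=1$, and use the isometry if $\beta=1/2$. The second moment is then at most $C\sup_{|u-t|\le1/2}\mathbf E|W(u)-W(0)|^2$, which proves (b).

The moments in (d) are at most $C(r'/r)^{G(q)}$ and $Cr^{G(q)}$, where $G(q)=F(\beta q)-qF(2\beta)/2$, provided that $\zeta(\beta q)>1$. Here $G(2)=0$, and $2G'(2)$ equals $1+\chi_c<1$ in case (i) and $F'(1)<1$ in case (iii). Any $q$ slightly above $2$ therefore works. □

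The next lemma lets the coarse weights commute with scattering. It also shows that paths rarely jump far above a given scale.

**Lemma B.2** *If $\Gamma$ is an antichain of paths of width at most $w$, where $w\ge1$, then*
$$\sum_{p\in\Gamma}\|U[p]Y_{r'}-W\,U[p]Y_r\|^2\le Cw/r.\tag{14}$$
*If $0\le L\le L+l\le n$, then*
$$\sum_{p\in\mathcal P_L}\Phi_{L+l}(U[p]Y)\le C2^{-\gamma l/3}.\tag{15}$$

*Proof:* Apply (4) pathwise to the restrictions of $Y_{r'}$ and $W(0)Y_r$ to $[-w,w]$. By (b),
$$\sum_{p\in\Gamma}\int_{-w/2}^{w/2}\mathbf E\big|U[p]Y_{r'}(t)-W(0)U[p]Y_r(t)\big|^2dt\le Cw^2/r.$$
Replacing $W(0)$ by $W(t)$ costs the same order, by independence, (a) and (b). Stationarity gives (14).

For (15), let $A=2^{\lfloor l/3\rfloor}$, $\ell=A2^L$, $r=A\ell$ and $r'=2T$. By Lemma 2.1(iv), the paths of width greater than $\ell$ contribute at most $C/A$.

For the other paths, use $\Phi_{L+l}\le C\mathcal B_{L+l}$. Cut $[0,2^{L+l}]$ into $2^l/A$ intervals $I_k$ of length $\ell$, with centers $t_k$. By (9) and Minkowski's inequality, these paths contribute at most
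$$C\,\mathbf E\Big(A2^{-l}\sum_k\mathcal N(I_k)\Big)^2.$$
Let $\mathcal N_r$ be defined like $\mathcal N$, with $Y_r$ in place of $Y$. By (b), $\mathbf E|\mathcal N(I_k)-W(t_k)\mathcal N_r(I_k)|^2\le C/A$. By independence, (a) and (c),
$$\mathbf E\big(W(t_k)\mathcal N_r(I_k)\,W(t_{k'})\mathcal N_r(I_{k'})\big)\le C\min\big(1,(A/|k-k'|)^\gamma\big).$$
The average over $k,k'$ is at most $C(A^22^{-l})^\gamma$, which proves (15). □

## C Proof of Theorem 4.1(i) and (iii)

We keep the notation of Appendix B. We must show that $\mathcal E_n(Y)\ge c$ for large $n$. Set $a=\lceil6/\gamma\rceil$, $N=a+15$, and
$$L_i=n-i^N,\qquad m_i=L_i-L_{i+1},\qquad r_i=i^{a+4}2^{L_i},\qquad K_i=\exp(i^{N-1/8}).$$
Then $i^{N-1}\le m_i\le Ci^{N-1}$. Let $i_1$ be the largest index with $L_{i_1}\ge0$. We consider $i_0\le i\le i_1$, where $i_0$ is a large constant and $n\ge i_0^N$. The constants $C$ do not depend on $i$, $i_0$ or $n$.

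Let $\Gamma_i$ be the set of $p\in\Lambda_{L_i}$ such that
$$|p|\le i^{N-1/4},\qquad w(p)\le i^a2^{L_i},\qquad\text{all entries of }p\text{ are at least }L_i-2m_i.$$
For large $i_0$, at most $3m_i+1$ values are available for each entry. Hence
$$\Xi_i:=\Big(\sum_{p\in\Gamma_i}\|\psi\|_1^{2|p|}\Big)^{1/2}\le\exp(Ci^{N-1/4}\ln i).$$

Let $\mathcal G_{i_1}=\Gamma_{i_1}$. Let $\mathcal G_i$ consist of the concatenations $(p,p')$ with $p\in\mathcal G_{i+1}$ and $p'\in\Gamma_i$. For large $i_0$, the set $\mathcal G_i$ is contained in $\Lambda_{L_i}\cap\mathcal P_n$, and its paths have width at most $2i^a2^{L_i}$. Also $r_{i+1}<r_i\le T$.

### Step 1: The selected paths carry half of the energy

We prove that
$$\sum_{p\in\mathcal G_{i_0}}\|U[p]Y\|^2\ge\tfrac12\|Y\|^2.\tag{16}$$
By (5), Lemma 2.1(iii) and Lemma B.1(a), the measure $Q_Y$ on $\mathcal P_n$ is a probability. It suffices to show that a path drawn from it extends an element of $\mathcal G_{i_0}$ with probability at least $1/2$.

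Cut the path just after its first entry above $L_i$, for each $i$. Call piece $i$ the part that ends at this cut and starts after the previous one. Every piece lies in its $\Gamma_i$ unless one of the following events occurs for some $i$.

1. *No entry exceeds $L_i$, or the first such entry exceeds $L_i+l$,* where $l$ is the largest integer with $2^l\le i^a/2$. For $p\in\mathcal P_{L_i}$,
$$\Phi_n(U[p]Y)+\sum_{L_i+l<k\le n}\|U[p,k]Y\|^2=\Phi_{L_i+l}(U[p]Y).$$
By (15), this event has probability at most $Ci^{-2}$.

2. *$\sum_{k\le L_i}2^k\tau_k>i^a2^{L_i}/2$.* By Lemma 2.1(iv), the probability is at most $Ci^{-3a/2}$.

3. *Piece $i$ has more than $i^{N-1/4}$ entries.* For $i<i_1$, its length is $\sum_{L_{i+1}<k\le L_i}\tau_k$, whose $\mathbf L^{3/2}$ norm is at most $Cm_i$. The same bound holds for $i=i_1$. Indeed $L_{i_1}<m_{i_1}$, and the initial run of non-positive entries is controlled by Lemma 2.1(iii) with $L=0$. The probability is at most $C(m_i\,i^{1/4-N})^{3/2}\le Ci^{-9/8}$.

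4. *One of the first $i^N$ entries of piece $i$ is below $L_i-2m_i=L_{i+1}-m_i$.* Fix a position in the piece, and let $g$ range over the signals $U[p]Y$ that precede this position. Then
$$\sum_g\|g-g(\cdot+t)\|^2\le C4^{-L_{i+1}}t^2.$$
This follows from (4) and Lemma 2.1(ii), or from (4) and Lemma B.1(a) if $i=i_1$. Since $\int\psi_k=0$, we get $\sum_g\|g\star\psi_k\|^2\le C4^{k-L_{i+1}}$. Summing over $k$ and over positions bounds the probability by $Ci^N4^{-m_i}$.

These bounds are summable in $i$, so (16) holds for large $i_0$.

### Step 2: The outputs are nearly bounded

Let $\epsilon_i$ be the minimum of
$$\Big(\sum_{p\in\mathcal G_i}\|(U[p]Y_{r_i}-b_p)_+\|^2\Big)^{1/2}$$
over deterministic vectors $b\ge0$ with $\|b\|_{\ell^2}\le K_i$. We prove that
$$\epsilon_{i_1}\le Ci_1^{-2},\qquad\epsilon_i\le\epsilon_{i+1}+Ci^{-2}.\tag{17}$$

For $i=i_1$, we have $r_i\le4^{m_i}$. With $R=2^{m_i}$, Lemma B.1(d) gives $\|(Y_{r_i}-R)_+\|^2\le R^{2-q}\,\mathbf E(Y_{r_i}^q)\le Ci^{-4}$. Take $b_p=R\|\psi\|_1^{|p|}$, whose norm is $R\,\Xi_i\le K_i$. The first claim follows from (4) and (6), applied to $\min(Y_{r_i},R)$.

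Now let $i<i_1$, and write
$$\eta=i^{-2},\qquad L=L_{i+1},\qquad m=m_i,\qquad r=r_{i+1},\qquad W=W_{r,r_i}.$$
Let $b$ attain $\epsilon_{i+1}$. We modify the family $(U[p]Y_{r_i})_{p\in\mathcal G_{i+1}}$ four times. Errors are measured in the norm $(\sum_p\|\cdot\|^2)^{1/2}$.

*Truncation.* Set
$$v=2^{(1+\kappa)m/4},\qquad Z_p=\min(U[p]Y_r,b_p),\qquad H_p=\min(W,v)\,Z_p.$$
Since $r_i/r\le2^m$, Lemma B.1(d) gives $\|(W-v)_+\|\le C\eta$. By (14), independence and $\|W\|=1$, replacing $U[p]Y_{r_i}$ by $H_p$ costs at most $\epsilon_{i+1}+C\eta$. Note that $\sum_p\|Z_p\|^2\le C$.

*Sampling.* Let $h=\eta^22^L$, $d=i^{a+13}$ and $\ell=dh=i^{a+9}2^L$. Divide the line into cells of length $\ell$, and each cell into $d$ steps of length $h$. The origin of this grid is uniform on $[0,\ell]$ and independent of everything else, which preserves stationarity.

On each step, replace $H_p$ by its value at the left endpoint. Set it to zero on the steps that start in the first $3r$ units of a cell. By Lemma 2.1(ii) and Lemma B.1(b),
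$$\sum_p\|H_p-H_p(\cdot+t)\|^2\le C\eta^2\qquad(|t|\le h).$$
Since also $r/\ell\le C\eta^2$, the cost is at most $C\eta$.

The range of dependence of $Z_p$ is at most $r+1+w(p)\le3r$. Given the grid, its retained samples in distinct cells are therefore independent. They are also independent of $W$.

*Isolation.* Call a cell *active* for $p$ if one of its retained samples of $Z_p$ exceeds $2^m\|Z_p\|$. Given the grid, this has probability at most $d4^{-m}$. Set the function to zero on every cell that has *another* active cell within $2^m$ cells. By the independence just noted, the squared cost is at most
$$2^{m+1}d\,4^{-m}\sum_p\|Z_p\|^2\le C\eta^2.$$
The surviving active cells are separated by gaps of length at least $2^m\ell$, which exceeds the width of every path in $\Gamma_i$.

*Quantization.* The non-negative step functions on a cell with unit $\mathbf L^2$ norm have an $\eta$-net $\mathcal D$ of cardinality at most $(3/\eta)^d$. On each surviving active cell, replace the function by its norm times a nearest element of $\mathcal D$. This costs at most $C\eta$.

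Call the resulting process $\widetilde H_p$. It is the sum of a function bounded by $v2^m\|Z_p\|$ and of isolated peaks. Each peak is a translate of an element of $\mathcal D$, multiplied by at most $v\,b_p\sqrt\ell$. For $p'\in\Gamma_i$, the operator $U[p']$ sees at most one peak at each point. By (6),
$$U[p']\widetilde H_p\le b'_{(p,p')}:=\|\psi\|_1^{|p'|}\,v2^m\|Z_p\|+v\,b_p\sqrt\ell\,\max_{g\in\mathcal D}\|U[p']g\|_\infty.$$
Lemma 2.1(ii) gives $\sum_{p'\in\Gamma_i}\max_g\|U[p']g\|_\infty^2\le C|\mathcal D|2^{-L_i}$. Since $\ell2^{-L_i}=i^{a+9}2^{-m}$,
$$\|b'\|_{\ell^2}\le C4^m\,\Xi_i+K_{i+1}\,2^{-(1-\kappa)m/4}\exp(Ci^{a+13}\ln i).$$

For large $i$, the first term is at most $K_i/2$. So is the second, because
$$m\ge i^{N-1}=i^{a+14},\qquad K_{i+1}/K_i\le\exp(Ci^{N-9/8}).$$
Thus $b'$ is admissible in the definition of $\epsilon_i$. Finally, apply (4) with the antichain $\Gamma_i$ to each pair $U[p]Y_{r_i}$, $\widetilde H_p$. This shows that $\epsilon_i$ is at most the total cost of the four modifications, which proves (17).

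### Step 3: From bounded outputs to first moments

By (17), $\epsilon_{i_0}\le C/i_0$. Let $b$ attain this value, and let $W=W_{r_{i_0},2T}$. The ratio $2T/r_{i_0}$ does not depend on $n$. By Lemma B.1(d), there is a $v_0$ independent of $n$ with $\|(W-v_0)_+\|\le1/i_0$. Together with (14), this gives
$$\Big(\sum_{p\in\mathcal G_{i_0}}\|(U[p]Y-v_0b_p)_+\|^2\Big)^{1/2}\le C/i_0.$$

For $x,y\ge0$ we have $x^2\le xy+x(x-y)_+$. Apply this with $x=U[p]Y$ and $y=v_0b_p$, take expectations, and sum over $\mathcal G_{i_0}$. By (16), (4) and the Cauchy-Schwarz inequality,
$$\tfrac12\|Y\|^2\le v_0K_{i_0}\,\mathcal E_n(Y)^{1/2}+C\|Y\|/i_0.$$
Since $\|Y\|\simeq1$, we can fix $i_0$ so that the last term is at most $\|Y\|^2/4$. Then $\mathcal E_n(Y)\ge c$ for all $n\ge i_0^N$. □
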